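# The Limits of Recovering Finite-Rank Analytic Trajectories from Sparse Longitudinal Data without Gaussian Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse orthonormal approximation (SOAP) method recovers trajectories from sparse longitudinal data without assuming Gaussian scores. We determine how far any method can go in this direction. Each of $n$ subjects is measured with Gaussian error at $m\ge2$ uniform random times. The trajectories are combinations of $M$ unknown, uniformly analytic components, with eigenvalues bounded away from zero. The score distribution is unknown, subject to a tail bound with exponent $q$. We study the minimax regret, that is, the excess integrated prediction error over the best predictor for the true distribution.

When the tails may be heavier than Gaussian ($q<2$, which includes exponential tails), there are three regimes. The regret is $n^{-1+o(1)}$ if $M\le m$, it is $n^{-1/2+o(1)}$ if $m<M\le 2m$, and it does not tend to zero if $M>2m$. In the middle regime we obtain the sharper form $n^{-1/2}\exp\{-\Theta((\log n)^{q/2})\}$, and the lower bound holds for every analytic system of components, even when it is known. For tails lighter than Gaussian ($q>2$), the middle rate improves to $n^{-1+o(1)}$.

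## 1 Introduction

Functional principal component analysis represents each random curve by a few components and their scores. When a curve is seen only at a few noisy time points, its scores must be predicted with the help of the other subjects. The PACE method of Yao, Müller and Wang (2005) uses the best linear predictor, which is optimal for Gaussian scores. Minimax rates for estimating the components are studied by Yan and Yao (2026).

Nie, Yang and Cao (2018) proposed the SOAP method in order to recover the trajectories without the Gaussian assumption. It fits the $M$ scores of a subject by least squares, so it needs at least $M$ observations on that subject. This raises two questions. How many components can be handled with $m$ observations per subject? And what does it cost not to know the score distribution?

These are empirical Bayes questions (Robbins, 1956). When every coordinate of a light-tailed latent vector is observed with Gaussian error, the cost is $1/n$ up to logarithms; see Jiang and Zhang (2009), Polyanskiy and Wu (2021) and Soloff, Guntuboyina and Sen (2025). Song, Lee and Ng (2026) prove that the regret vanishes in panel models with known regressors, heterogeneous errors and fewer coefficients than observations. For binary observations the optimal predictor need not be identified, and Li and Yang (2026) bound the resulting loss.

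The closest work with more coefficients than observations is by Botosaru and Powell (2026). They show that the coefficient moments of a given order are identified exactly when no nonzero homogeneous polynomial of that degree vanishes on the row spaces of all possible designs. Gaillac (2024) estimates posterior means of random coefficients in cross-sectional regression. We are not aware of published minimax regret rates for a general number of visits and unknown components.

The objective of this article is to find these rates for finite-rank analytic trajectories with uniform visit times and Gaussian errors. Under the conditions of Section 2, we have three findings.

First, when $M\le m$, the regret is $1/n$ up to logarithms, although the components, the error variance and the score distribution are all unknown.

Second, and this is our main result, one additional component raises the regret to $n^{-1/2+o(1)}$ if the tails may be heavier than Gaussian. This rate persists up to $M=2m$. The lower bound hides a small subpopulation inside a hollow shell of other subjects. The slowdown disappears for tails lighter than Gaussian. Low-density gaps in Gaussian mixtures have a similar effect on the smoothed Wasserstein distance (Block, Jia, Polyanskiy and Rakhlin, 2022), and that work guided our treatment of the tails.

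Lastly, when $M>2m$, the minimax regret does not tend to zero. The number $2m$ is the classical dimension of the cone over the $m$-th secant variety of a curve (Harris, 1992). The example adapts the Fourier perturbations of Bélisle, Massé and Ransford (1997) and Cuesta-Albertos, Fraiman and Ransford (2007) so that they change the optimal predictor.

Section 2 sets up the recovery problem. Section 3 describes the method that attains our upper bounds. Section 4 states the minimax results, and Section 5 applies them to the SOAP setting. Section 6 concludes. All proofs are in the supplementary material that follows.

## 2 Optimal Trajectory Recovery

A subject has trajectory $X(t)=\alpha^T\psi(t)$, $t\in[0,1]$. Here $\psi=(\psi_1,\dots,\psi_M)^T$ is a real orthonormal system in $L^2[0,1]$, and the score vector $\alpha$ has distribution $G$. We observe $\mathbf t=(t_1,\dots,t_m)$ and $\mathbf y=(y_1,\dots,y_m)$, where
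$$y_j=X(t_j)+\epsilon_j .$$
The $t_j$ are uniform on $[0,1]$, the $\epsilon_j$ are $N(0,\sigma^2)$, and all these variables and $\alpha$ are independent. After a rotation, the $\psi_k$ are the eigenfunctions of $K(s,t)=E[X(s)X(t)]$, which Nie, Yang and Cao call functional empirical components. We write $\|\cdot\|$ for both the Euclidean and the $L^2[0,1]$ norm.

Fix an open ellipse $\Omega\subset\mathbb C$ with foci $0$ and $1$. Let $\mathcal P$ be the class of models $P=(\psi,G,\sigma)$ satisfying the following conditions.

- **(A1)** $\psi$ extends holomorphically to $\Omega$, and $\|\psi(z)\|\le A$ there.
- **(A2)** $G(\|\alpha\|>s)\le 3\exp\{-(s/L)^q\}$ for all $s\ge0$, and $E\alpha\alpha^T\succeq\lambda I$.
- **(A3)** $\sigma_0\le\sigma\le\sigma_1$.

All the constants are positive and fixed. To keep the class nontrivial, we take $L\ge1$, $\lambda\le1/(2M+4)$, and $A$ large enough that the first $M$ orthonormal Legendre polynomials satisfy (A1).

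Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density, and write $X(\mathbf t)=(X(t_1),\dots,X(t_m))$. For fixed $(\mathbf y,\mathbf t)$ define
$$p_P=E\,\phi_\sigma(\mathbf y-X(\mathbf t)),\qquad N_P(t)=E[X(t)\phi_\sigma(\mathbf y-X(\mathbf t))],\qquad x_P(t)=\frac{N_P(t)}{p_P}.$$
Then $p_P$ is the density of one subject's data, and $x_P$ is the conditional mean of that subject's trajectory.

A method uses $n$ independent training subjects and the data of a new subject to produce a curve $\hat x$. Its integrated mean prediction error is $\mathrm{IMPE}_P(\hat x)=E\|\hat x-X\|^2$, which is minimized by $x_P$. The regret and the minimax regret are
$$\mathrm{Reg}_P(\hat x)=\mathrm{IMPE}_P(\hat x)-\mathrm{IMPE}_P(x_P)=E\|\hat x-x_P\|^2,\qquad \mathcal R_n=\inf_{\hat x}\sup_{P\in\mathcal P}\mathrm{Reg}_P(\hat x).$$

The next theorem shows that $p_P$ and $\sigma$ determine the level and the slope of $x_P$ at each visit.

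**Theorem 1.** *Let $P\in\mathcal P$, and let $N_P'(t)$ be the derivative in $t$ with $(\mathbf y,\mathbf t)$ held fixed. For $j=1,\dots,m$,*
$$N_P(t_j)=y_jp_P+\sigma^2\partial_{y_j}p_P,\tag{1}$$
$$\partial_{y_j}N_P'(t_j)=-\partial_{t_j}p_P,\tag{2}$$
*and $N_P'(t_j)\to0$ as $|y_j|\to\infty$.*

Both identities are known. Equation (1) is Tweedie's formula (Robbins, 1956). Equation (2) is the continuity equation, which underlies the identification of average derivatives in Hoderlein and Mammen (2007). Note that a level is a local functional of $p_P$, whereas a slope requires an integration in $y_j$. This difference is the source of the middle regime.

## 3 Empirical Bayes Recovery Method

We select a model whose data density fits the sample, and then use its conditional mean. Put
$$B=L(4\log n)^{1/q},\qquad R=AB+2\sigma_1\sqrt{\log n},\qquad \mathcal D=[-R,R]^m\times[0,1]^m,$$
and let $h^2(P,Q)=\int(\sqrt{p_P}-\sqrt{p_Q})^2\,d\mathbf y\,d\mathbf t$.

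**Step I.** Let $\mathcal P_n$ be the class of models that satisfy (A1)–(A3) with $\lambda/2$ in place of $\lambda$ and have $\|\alpha\|\le B$ almost surely.

**Step II.** Choose a smallest finite set $\mathcal F\subset\mathcal P_n$ such that each $P\in\mathcal P_n$ has some $Q\in\mathcal F$ with $\sup_{\mathcal D}|p_P-p_Q|\le3/n$.

**Step III.** Select $\hat P\in\mathcal F$ by the pairwise testing procedure of Le Cam and Birgé.

**Step IV.** Recover the new trajectory by $\hat x=x_{\hat P}$.

We use the following property of Step III (Birgé, 1983, 2006). If each $P\in\mathcal P_n$ is within $h$-distance $\varepsilon$ of $\mathcal F$, then
$$\sup_{P\in\mathcal P_n}E\,h^2(P,\hat P)\le C\{\varepsilon^2+(1+\log|\mathcal F|)/n\}.\tag{3}$$

## 4 Theoretical Results

Theorem 2 gives the minimax regret. Theorem 3 shows that its lower bounds come from the unknown score distribution alone. The positive constants $c$ and $C$ do not depend on $n$.

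**Theorem 2.** *Let $m\ge2$. For the class $\mathcal P$ and all sufficiently large $n$, the following hold.*

*(a) If $M\le m$, then $c/n\le\mathcal R_n\le(\log n)^C/n$.*

*(b) If $m<M\le2m$, then*
$$\begin{aligned}
n^{-1/2}e^{-C(\log n)^{q/2}}&\le\mathcal R_n\le n^{-1/2}e^{-c(\log n)^{q/2}} &&\text{for } q<2,\\
n^{-1/2-C/L^2}&\le\mathcal R_n\le n^{-1/2-c/L^2} &&\text{for } q=2,\ L\ge L_0,\\
c/n&\le\mathcal R_n\le n^{-1}e^{C(\log n)^{2/q}} &&\text{for } q>2.
\end{aligned}$$
*In the second line, $c$, $C$ and $L_0$ do not depend on $L$.*

*(c) If $M>2m$, then $c\le\mathcal R_n\le C$.*

*The method of Section 3 attains the upper bounds in (a) and (b).*

**Theorem 3.** *Fix $\sigma$ satisfying (A3) and $\psi$ satisfying (A1), and suppose that both are known. The lower bounds in (a) and (b) remain true, with constants that may depend on $\psi$ and $\sigma$. The lower bound in (c) remains true if $\psi$ is the Legendre system, and for every $\psi$ if $q<1$.*

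The example behind (b) can be described as follows. A rare subpopulation has its first $m$ scores spread uniformly over a large ball. Its next score equals $+1$ under one model and $-1$ under the other. At any $m$ times, changing this sign has the same effect as translating the ball. A translated uniform distribution changes only near its boundary, and we mask the boundary with a more common subpopulation. The two models are then hard to distinguish. Yet a subject from the interior is easily recognized, and its optimal trajectory depends on the sign.

The proofs rest on three lemmas.

**Lemma 1.** *Let $\psi_1,\dots,\psi_M$ be linearly independent and analytic on $[0,1]$. For almost every $\mathbf t$, the matrix with rows $\psi(t_j)^T$ has rank $\min(m,M)$, and the matrix with rows $\psi(t_j)^T,\psi'(t_j)^T$ has rank $\min(2m,M)$.*

**Lemma 2.** *If $\int(p_P-p_Q)^2/p_Q\le1/(4n)$, then every method satisfies*
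$$\max\{\mathrm{Reg}_P(\hat x),\mathrm{Reg}_Q(\hat x)\}\ge\frac{d(P,Q)}8,\qquad d(P,Q)=\int\|x_P-x_Q\|^2\min(p_P,p_Q).$$

From now on, $a\lesssim b$ means $a\le C(\log n)^Cb$, uniformly over the models considered.

**Lemma 3.** *Let $m\ge2$, $P,Q\in\mathcal P_n$ and $\delta=h(P,Q)+1/n$. If $M\le m$, then*
$$\int\|x_P-x_Q\|^2p_P\lesssim\delta^2 .$$
*If $m<M\le2m$ and $0\le s\lesssim1$, then*
$$\int\|x_P-x_Q\|^2p_P\lesssim\Lambda\delta^2+\delta\sqrt\tau,\qquad \Lambda=e^{s^2/(2\sigma_0^2)},\quad\tau=e^{-(s/(AL))^q}.$$

## 5 Application: The SOAP Setting

The SOAP method uses the scores $(\Phi^T\Phi)^{-1}\Phi^T\mathbf y$, where $\Phi=(\hat\psi_k(t_j))$ is an $m\times M$ matrix. This formula is undefined when $m<M$. In fact it requires two further visits.

**Proposition 1.** *Let $M\ge2$ and $m\in\{M,M+1\}$. For any orthonormal, continuously differentiable components estimated from the training data, the least squares trajectory of a new subject is undefined with positive probability or has infinite IMPE.*

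Nie, Yang and Cao allow the number of visits to vary. In that case, only its largest value matters for the minimax rates.

**Corollary 1.** *Suppose that the numbers of visits are identically distributed and independent of each other and of everything else. Let $m\ge2$ be the largest value that has positive probability. Then the bounds of Theorems 2 and 3 hold with this $m$.*

Their simulation design has between one and five visits per subject. For this design and the class $\mathcal P$ with $q<2$, the minimax regret is as follows.

| Number of components | Minimax regret |
|---|---|
| $1$ to $5$ | $n^{-1+o(1)}$ |
| $6$ to $10$ | $n^{-1/2+o(1)}$ |
| $11$ or more | bounded away from zero |

In the same design, least squares scores fail to have finite IMPE already for two components.

## 6 Conclusions

For finite-rank analytic trajectories with Gaussian errors, $m\ge2$ visits allow asymptotically optimal recovery with up to $2m$ components and no more. The first $m$ components can be recovered from levels, at a nearly parametric rate. Further components require slopes, and the regret becomes $n^{-1/2+o(1)}$ once tails heavier than Gaussian are allowed.

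Several questions remain. At $q=2$ we have not found the exact exponent in the middle regime. For $M>2m$ and $q\ge1$, we have not determined the rate for a general known system. The method of Section 3 uses $M$ and the constants of the class, and we do not claim that it is computationally efficient.

## Supplementary Material: Proofs

### S1 Proofs of Theorem 1 and Lemmas 1 and 2

*Proof of Theorem 1.* Write $\phi=\phi_\sigma(\mathbf y-X(\mathbf t))$. Then $\sigma^2\partial_{y_j}\phi=(X(t_j)-y_j)\phi$ and $\partial_{t_j}\phi=-X'(t_j)\partial_{y_j}\phi$. Take expectations. Since $E\|\alpha\|<\infty$, dominated convergence justifies the interchanges and the limit. ∎

*Proof of Lemma 1.* Choose the times successively. Let $V$ be the subspace of the span of $\psi$ annihilated by the rows chosen so far. If $V\neq\{0\}$, some evaluation lowers its dimension by one.

If $V$ contains independent functions $f$ and $g$, then $fg'-f'g\not\equiv0$. Otherwise they would be proportional on an interval, and hence everywhere. At a point where $fg'-f'g\ne0$, the value and the derivative together lower the dimension by two.

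Each stated rank is therefore attained at some $\mathbf t$. A minor that is nonzero there is analytic, so it is nonzero almost everywhere. ∎

*Proof of Lemma 2.* The $\chi^2$ divergence between the training laws is at most $e^{1/4}-1<1$, so their total variation distance is at most $1/2$. Integrate
$$\|\hat x-x_P\|^2+\|\hat x-x_Q\|^2\ge\tfrac12\|x_P-x_Q\|^2$$
against the minimum of the two training laws and against $\min(p_P,p_Q)$. The two regrets sum to at least $d(P,Q)/4$. ∎

### S2 Weighted Inequalities

Suppose that $M\le2m$. Let $H_\psi(\mathbf t)$ be the first matrix of Lemma 1 if $M\le m$, and the second otherwise. Put $D_\psi=\det(H_\psi^TH_\psi)$. We claim that there are $k_0$ and $c>0$ such that
$$\sup_{\mathcal C}|D_\psi|\ge c\,u^{k_0}\tag{4}$$
for every orthonormal $\psi$ satisfying (A1) and every cube $\mathcal C\subset[0,1]^m$ of side $u\le c$.

By Montel's theorem, these systems form a compact family under locally uniform convergence. By Lemma 1 and analyticity, some partial derivative of $D_\psi$, possibly of order zero, is nonzero at each $\mathbf t$. Compactness gives $k_0$ and $c'>0$ such that, for each $(\psi,\mathbf t)$, some derivative of order at most $k_0$ has modulus at least $c'$.

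Expand $D_\psi$ to order $k_0$ at a corner of $\mathcal C$ and rescale to the unit cube. By equivalence of norms, the Taylor polynomial has supremum at least $c''u^{k_0}$. By Cauchy's estimates, the remainder is at most $Cu^{k_0+1}$. This proves (4).

Call a positive $C^1$ function $\omega$ on $\mathcal D$ a *weight* if $|\log\omega|+\|\nabla\log\omega\|\lesssim1$. Write
$$|f|_\omega=\sup_{\mathcal D}|f|/\sqrt\omega .$$
Call a real function on $\mathcal D$ *regular* if it extends holomorphically to $\{|y_j|<2R,\ j\le m\}\times\Omega^m$ with modulus at most $\exp\{C(\log n)^C\}$.

**Lemma 4.** *For regular $f$, a weight $\omega$ and any first-order partial derivative $\partial$,*

1. $|f|_\omega\lesssim(\int_{\mathcal D}f^2/\omega)^{1/2}+1/n$;
2. $|\partial f|_\omega\lesssim|f|_\omega+1/n$;
3. $|f|_\omega\lesssim|D_\psi f|_\omega+1/n$.

*Proof.* By Bernstein's estimate, the tensor Chebyshev coefficient of $f$ with multi-index $\gamma$ is at most $\exp\{C(\log n)^C\}\rho^{-|\gamma|}$, for a fixed $\rho>1$. Truncating the series gives a polynomial $g$ of degree $k\lesssim1$ in each variable such that
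$$|f-g|+\|\nabla(f-g)\|\le\sqrt\omega/n\quad\text{on }\mathcal D.\tag{5}$$
Since $\mathcal D$ has volume $\lesssim1$ and $D_\psi$ is bounded, it suffices to prove the three inequalities for $g$ without the terms $1/n$.

Choose $u_0\le1$, with $1/u_0\lesssim1$, such that $\omega$ varies by a factor of at most $4$ on each cube $\mathcal C\subset\mathcal D$ of side $u_0$. Markov's inequality for polynomials gives
$$\sup_{\mathcal C}|\partial g|\le2k^2u_0^{-1}\sup_{\mathcal C}|g|.$$
Every point of $\mathcal D$ lies in such a cube, so part 2 follows.

Let $z_0$ maximize $|g|/\sqrt\omega$, and take $\mathcal C\ni z_0$. Then $\sup_{\mathcal C}|g|\le2|g(z_0)|$. By Markov's inequality, $|g|\ge|g(z_0)|/2$ on a subcube containing $z_0$ of side $u=\min\{c,u_0/(16mk^2)\}$. On that subcube $|g|/\sqrt\omega\ge|g|_\omega/4$. Integrating over it gives part 1, and applying (4) gives part 3. ∎

### S3 Proof of Lemma 3

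Put $w=p_P+p_Q$, $\Delta=p_P-p_Q$ and $\Xi=N_P-N_Q$. Let $\psi$ and $\tilde\psi$ be the components of $P$ and $Q$. Write $N_P=\nu_P^T\psi$ and $N_Q=\nu_Q^T\tilde\psi$, where $\nu_P=E[\alpha\,\phi_\sigma(\mathbf y-X(\mathbf t))]$ under $P$, and similarly for $Q$.

Under both models, $|X|\le AB$ on $\Omega$ and $|X'|\lesssim1$ on $[0,1]$. The form of the Gaussian density then shows that $w$ is a weight, and that $p_P$, $p_Q$ and the coordinates of $\nu_P$, $\nu_Q$ are regular. Moreover $w\le C$. The choice of $R$ gives
$$\int_{\mathcal D^c}w\le Cn^{-2},\qquad w\le Cn^{-2}\ \text{ whenever some }|y_j|=R.\tag{6}$$

*Step 1: the density.* We have $\int\Delta^2/w\le2h^2(P,Q)$. Parts 1 and 2 of Lemma 4 give
$$|\Delta|+\|\nabla\Delta\|\lesssim\delta\sqrt w\quad\text{on }\mathcal D.\tag{7}$$

*Step 2: the components and the error variance.* Since $m\ge2$, we have $K_P(t_1,t_2)=\int y_1y_2\,p_P\,d\mathbf y$. The Cauchy–Schwarz inequality gives $\|K_P-K_Q\|_{L^2}\lesssim\delta$. Lemma 4 with weight $1$ gives the same bound in the supremum norm. Likewise $|E_Py_1^2-E_Qy_1^2|\lesssim\delta$. As $Ey_1^2=\int K(t,t)\,dt+\sigma^2$, we obtain $|\sigma_P^2-\sigma_Q^2|\lesssim\delta$.

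Write $\tilde\psi=O\psi+e$, where $O_{kl}=\langle\tilde\psi_k,\psi_l\rangle$. Regard the kernels as operators. The eigenvalue condition gives $\tilde\psi_k=K_Qf_k$ with $\|f_k\|\le2/\lambda$. Since $K_Pf_k$ lies in the span of $\psi$,
$$\|e_k\|\le\|(K_Q-K_P)f_k\|\lesssim\delta .$$
Each $e_k$ is regular, so Lemma 4 with weight $1$ yields
$$\sup_{[0,1]}(|e_k|+|e_k'|)\lesssim\delta.\tag{8}$$

*Step 3: the levels.* By (1),
$$\Xi(t_j)=y_j\Delta+\sigma_P^2\partial_{y_j}\Delta+(\sigma_P^2-\sigma_Q^2)\partial_{y_j}p_Q .$$
On $\mathcal D$ we have $|\partial_{y_j}p_Q|\lesssim w\lesssim\sqrt w$. Hence $|\Xi(t_j)|\lesssim\delta\sqrt w$. If $M\le m$, set $\omega=w$ and go to Step 5.

*Step 4: the slopes.* Set $\omega=\Lambda w+\tau$, which is a weight with $\omega\ge w$. Suppose that $0\le y_j\le R$; the case $y_j<0$ is symmetric. Let $\mathbf y^u$ be $\mathbf y$ with $y_j$ replaced by $u\in[y_j,R]$. For $|x|\le s$, the univariate Gaussian density satisfies
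$$\phi_\sigma(u-x)\le\Lambda\,\phi_\sigma(y_j-x).$$
Indeed, if $x\le y_j$, this follows from monotonicity. If $x>y_j$, then $|y_j-x|\le s$, and the right side is at least $\phi_\sigma(0)$. The event $|X(t_j)|>s$ has probability at most $3\tau$ under either model. Therefore
$$w(\mathbf y^u,\mathbf t)\le C\omega(\mathbf y,\mathbf t).\tag{9}$$

By (2),
$$\Xi'(t_j)\big|_{\mathbf y}=\Xi'(t_j)\big|_{\mathbf y^R}+\int_{y_j}^R\partial_{t_j}\Delta(\mathbf y^u,\mathbf t)\,du .$$
By (6), the first term on the right has modulus $\lesssim w(\mathbf y^R,\mathbf t)\lesssim n^{-1}\sqrt{w(\mathbf y^R,\mathbf t)}$. Now (7) and (9) give $|\Xi'(t_j)|\lesssim\delta\sqrt\omega$ on $\mathcal D$.

*Step 5: interpolation.* We have $\Xi=g^T\psi-\nu_Q^Te$, where $g=\nu_P-O^T\nu_Q$ has regular coordinates. Also $\|\nu_Q\|\le Bw\lesssim\sqrt\omega$. Steps 3 and 4 and (8) therefore give $\|H_\psi g\|\lesssim\delta\sqrt\omega$. The entries of $H_\psi$ are bounded, and
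$$D_\psi g=\operatorname{adj}(H_\psi^TH_\psi)H_\psi^T(H_\psi g).$$
Part 3 of Lemma 4 gives $\|g\|\lesssim\delta\sqrt\omega$. Hence
$$\|\Xi\|\lesssim\delta\sqrt\omega\quad\text{on }\mathcal D.\tag{10}$$

*Step 6: the predictors.* We have $\|x_P\|,\|x_Q\|\le B$ and
$$w(x_P-x_Q)=2\Xi-(x_P+x_Q)\Delta .$$
By (7) and (10),
$$w\|x_P-x_Q\|^2\lesssim\min(\delta^2\omega/w,\ w)\quad\text{on }\mathcal D .$$
If $M\le m$, the right side is at most $\delta^2$. Otherwise it is at most
$$\Lambda\delta^2+\min(\delta^2\tau/w,\ w)\le\Lambda\delta^2+\delta\sqrt\tau .$$
Integrate over $\mathcal D$, whose volume is $\lesssim1$. By (6), the complement contributes $\lesssim n^{-2}\le\delta^2$. ∎

### S4 The Upper Bounds in Theorem 2

Apply (5) with weight $1$ to $p_P$, for $P\in\mathcal P_n$. The polynomial has $J\lesssim1$ Chebyshev coefficients, each bounded by a constant. Two densities whose coefficients lie in the same cell of a grid of mesh $1/(nJ)$ differ by at most $3/n$ on $\mathcal D$. Thus $\log|\mathcal F|\lesssim1$.

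By (6), two densities that differ by at most $3/n$ on $\mathcal D$ satisfy $h^2(P,Q)\le\int|p_P-p_Q|\lesssim1/n$. So (3) gives $Eh^2(P,\hat P)\lesssim1/n$. By Lemma 3, uniformly over $P\in\mathcal P_n$,
$$\mathrm{Reg}_P(\hat x)\lesssim\begin{cases}1/n,&M\le m,\\ \Lambda/n+\sqrt{\tau/n},&m<M\le2m.\end{cases}\tag{11}$$

Now let $P\in\mathcal P$, and obtain $P^*$ by replacing $\alpha$ with $\alpha1\{\|\alpha\|\le B\}$. The scores change with probability at most $3n^{-4}$ and have a uniformly bounded fourth moment. Hence $P^*\in\mathcal P_n$ for large $n$.

Couple the two models for all $n+1$ subjects. Since $\|\hat x\|\le B$, the Cauchy–Schwarz inequality gives
$$\mathrm{IMPE}_P(\hat x)\le\mathrm{IMPE}_{P^*}(\hat x)+CB^2n^{-3/2}.$$
Using the projection of $x_P$ onto the ball of radius $B$ as a predictor under $P^*$ gives
$$\mathrm{IMPE}_{P^*}(x_{P^*})\le\mathrm{IMPE}_P(x_P)+12B^2n^{-4}.$$
Thus (11) also holds uniformly over $\mathcal P$. This proves the upper bound in (a).

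For (b) with $q\le2$, take $s^2=\frac12\sigma_0^2\log n$. The bound in (11) becomes
$$n^{-3/4}+n^{-1/2}\exp\{-\tfrac12(s/(AL))^q\}.$$
This proves the case $q<2$. It proves the case $q=2$ with $c=\sigma_0^2/(8A^2)$ whenever $L\ge\sigma_0/A$. For $q>2$, take $s=AL(\log n)^{1/q}$, so that $\tau=1/n$. In (c), the zero predictor has bounded regret. ∎

### S5 The Lower Bounds in Theorems 2 and 3

It suffices to prove Theorem 3. Fix $\psi$ and $\sigma$, and let $G_0$ be uniform on the unit ball of $\mathbb R^M$. Its second moment matrix is $I/(M+2)$, so every $G\ge G_0/2$ satisfies the eigenvalue condition. The tail condition holds automatically for $s\le1$.

**The bound $c/n$.** Let $dG_1=(1+\theta\alpha_1)\,dG_0$, with $\theta=1/(2\sqrt n)$. Then $p_1=p_0\{1+\theta E_0(\alpha_1\mid\mathbf y,\mathbf t)\}$, so the condition of Lemma 2 holds and $p_1\ge p_0/2$. The two conditional means of $\alpha_1$ differ by
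$$\frac{\theta\operatorname{Var}_0(\alpha_1\mid\mathbf y,\mathbf t)}{1+\theta E_0(\alpha_1\mid\mathbf y,\mathbf t)}.$$
The variance is positive and does not depend on $n$. Thus $d\ge c/n$.

**The middle regime with $q\le2$.** Let $M\ge m+1$, and put $\Psi=(\psi_k(t_j))_{j,k\le m}$. By Lemma 1, $\Psi$ is invertible for almost every $\mathbf t$. Fix a set $U\subset[0,1]^m$ of positive measure on which the operator norm of $\Psi^{-1}$ is at most some $C_0$. Put $r=C_1\sqrt{\log n}$, with $C_1=8C_0\sigma$. For large $n$, the error vector $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ satisfies
$$\Pr\{\|\epsilon\|\ge r/(4C_0)\}\le1/n.\tag{12}$$

*Construction.* Let $\mathbb B\subset\mathbb R^m$ be a closed ball of radius $r$ whose center $a_0$ has norm $r$. Choose $J\le Cr^{m-1}$ points of $\partial\mathbb B$ that form a $1$-net of this sphere. Define two kinds of score distribution:

- $\Gamma$ is the law of $(g,0,\dots,0)$, with $g$ uniform on the net.
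- $V_\pm$ is the law of $(a,\pm1,0,\dots,0)$, with $a$ uniform on $\mathbb B$.

For a small constant $c_1$, set
$$\pi=\tfrac14e^{-((2r+1)/L)^q},\qquad\eta=c_1\sqrt{\frac{\pi}{Jn}},\qquad G_\pm=(1-\pi-\eta)G_0+\pi\Gamma+\eta V_\pm .$$

Suppose that $q<2$, or that $q=2$ and $L^2\ge18C_1^2$. For large $n$ we have $\pi\ge n^{-1/2}/4$. It follows that $\eta\le\pi$ and $n\eta\to\infty$. The added components have total mass at most $2\pi\le1/2$ and are supported in $\|\alpha\|\le2r+1$. Hence $G_\pm$ satisfy (A2).

Write the data densities as $p_\pm=\bar p+\eta u_\pm$, where $u_\pm$ is the data density under $V_\pm$.

*The data distributions are close.* Fix $\mathbf t$ with $\Psi$ invertible, and let $\beta=\Psi^{-1}\psi_{m+1}(\mathbf t)$. Under $V_\pm$ we have $X(\mathbf t)=\Psi(a\pm\beta)$. Therefore
$$u_+-u_-=\int\phi_\sigma(\mathbf y-\Psi a)\,\mu(da),\qquad\mu(da)=\frac{1_{\mathbb B+\beta}(a)-1_{\mathbb B-\beta}(a)}{\operatorname{vol}\mathbb B}\,da .$$
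The measure $|\mu|$ has mass at most $2$.

If the numerator is nonzero at $a$, the segment from $a-\beta$ to $a+\beta$ meets $\partial\mathbb B$. So $a=a'+\theta\beta$, with $a'\in\partial\mathbb B$ and $|\theta|\le1$. Let $g$ be a net point within distance $1$ of $a'$. Although $\beta$ may be arbitrarily large, $\Psi\beta=\psi_{m+1}(\mathbf t)$ is bounded, and
$$\|\Psi a-\Psi g\|\le\|\Psi(a'-g)\|+\|\psi_{m+1}(\mathbf t)\|\le2A\sqrt m .$$
Since $p_-\ge(\pi/J)\phi_\sigma(\mathbf y-\Psi g)$, a Gaussian integral gives
$$\int\frac{\phi_\sigma(\mathbf y-\Psi a)^2}{p_-}\,d\mathbf y\le\frac J\pi\,e^{4A^2m/\sigma^2}.$$
Apply Minkowski's inequality in $a$, and then integrate over $\mathbf t$. For $c_1$ small enough,
$$\int\frac{(p_+-p_-)^2}{p_-}\le\frac{4\eta^2J}\pi\,e^{4A^2m/\sigma^2}\le\frac1{4n}.$$

*The predictors are far apart.* Let
$$\mathcal E=\{\mathbf t\in U,\ \|\Psi^{-1}\mathbf y-a_0\|\le r/2\},$$
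and take $n$ so large that $C_0A\sqrt m\le r/4$. For $\mathbf t\in U$, the point $\Psi^{-1}X(\mathbf t)$ is at distance at least $3r/4$ from $a_0$ under both $G_0$ and $\Gamma$. By (12), $\int_{\mathcal E}\bar p\le1/n$.

For $\mathbf t\in U$ we also have $\|\beta\|\le r/4$. Thus both $\mathbb B+\beta$ and $\mathbb B-\beta$ contain the ball of radius $r/4$ about $a_0$. By (12), $u=\min(u_+,u_-)$ satisfies
$$\int_{\mathcal E}u\ge c_2:=\tfrac12\,4^{-m}\operatorname{vol}U .$$
Let $\mathcal E'$ be the part of $\mathcal E$ on which $\bar p\le\eta u/3$. Then $\int_{\mathcal E'}\eta u\ge c_2\eta-3/n$.

On $\mathcal E'$, the component $V_\pm$ has conditional probability at least $3/4$ under $G_\pm$. Since $|\alpha_{m+1}|\le1$ always, the conditional mean of $\alpha_{m+1}$ is at least $1/2$ under $G_+$ and at most $-1/2$ under $G_-$. Hence $\|x_+-x_-\|\ge1$ on $\mathcal E'$, and for large $n$,
$$d\ge c_2\eta-3/n\ge c_2\eta/2 .$$

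By Lemma 2, the minimax regret is at least
$$c\,(Jn)^{-1/2}\exp\{-\tfrac12((2r+1)/L)^q\}.$$
For $q<2$, this is at least $n^{-1/2}e^{-C(\log n)^{q/2}}$. For $q=2$, it is at least $n^{-1/2-5C_1^2/L^2}$ for large $n$. The constant $C_1$ does not depend on $L$.

**The regime $M>2m$.** Let
$$S=\Big\{\sum_{j=1}^mu_j\psi(t_j):\ \mathbf u\in\mathbb R^m,\ \mathbf t\in[0,1]^m\Big\}.$$
We construct below a real function $v$ on $\mathbb R^M$, with Fourier transform $F(\xi)=\int e^{i\xi^T\alpha}v(\alpha)\,d\alpha$, such that:

- $|v(\alpha)|\le Ce^{-c\|\alpha\|^{q'}}$ for some $q'>q$;
- $F=0$ on $S$;
- $\nabla F\ne0$ at some point of $S$.

Given such a $v$, we have $\int v=F(0)=0$. For a small fixed $\kappa>0$, the measures
$$G_\pm=\Big(1-\kappa\int|v|\Big)G_0+\kappa(|v|\pm v)\,d\alpha$$
are probability distributions satisfying (A2). Put $\xi=\sum_ju_j\psi(t_j)$. The Fourier transforms in $\mathbf y$ of $p_+-p_-$ and of $N_+(t)-N_-(t)$ are, respectively,
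$$2\kappa e^{-\sigma^2\|\mathbf u\|^2/2}F(\xi)\qquad\text{and}\qquad-2i\kappa e^{-\sigma^2\|\mathbf u\|^2/2}\psi(t)^T\nabla F(\xi).$$
Thus $p_+=p_-$, while the continuous function $N_+-N_-$ is not identically zero. So $d$ is a positive constant, and Lemma 2 applies for every $n$.

*The Legendre system.* For $0\le k\le2m$, write $t^k=b_k^T\psi(t)$. Define the Hankel determinant
$$\Pi(\xi)=\det(b_{k+l}^T\xi)_{k,l=0}^m .$$
If $\xi=\sum_{j=0}^mu_j\psi(t_j)$, the matrix equals $W^T\operatorname{diag}(u_0,\dots,u_m)W$, where $W=(t_j^k)$ is a Vandermonde matrix. Hence
$$\Pi(\xi)=\prod_{j=0}^mu_j\prod_{0\le i<j\le m}(t_i-t_j)^2 .$$
Setting $u_0=0$ shows that $\Pi=0$ on $S$. Differentiating in $u_0$, with $t_0=t$, gives
$$\psi(t)^T\nabla\Pi(\xi)=\prod_{j=1}^mu_j(t-t_j)^2\prod_{1\le i<j\le m}(t_i-t_j)^2\qquad\text{on }S .$$
Take $v=\Pi(\partial)\chi$, where $\chi$ is a smooth probability density with compact support. Then $F=(-i)^{m+1}\Pi\hat\chi$. Its gradient is nonzero when the $t_j$ are distinct and the $u_j$ are small and nonzero.

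*A general system when $q<1$.* The set $S$ is globally subanalytic, and its dimension lies between $1$ and $2m<M$. Such a set is a finite disjoint union of embedded analytic cells, and the frontier of a cell has smaller dimension than the cell (van den Dries and Miller, 1996). A cell of maximal dimension therefore contains a point $\xi_0\ne0$ outside the closures of all the other cells. Near $\xi_0$ there is then a real analytic function $g$ with $g=0$ on $S$ and $\nabla g(\xi_0)\ne0$.

Choose $q<q'<1$. The Gevrey class of order $1/q'$ contains cutoff functions and is closed under multiplication by analytic functions. Its compactly supported members have Fourier transforms bounded by $Ce^{-c\|\alpha\|^{q'}}$ (Rodino, 1993, Chapter 1). Take a real cutoff $\chi$ in this class, equal to $1$ near $\xi_0$ and supported in a sufficiently small neighborhood. Put
$$F(\xi)=(\chi g)(\xi)+(\chi g)(-\xi).$$
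Since $S=-S$ and $F$ is real and even, its inverse Fourier transform $v$ has all the required properties. ∎

### S6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Suppose that the trajectory is defined almost surely. Conditionally on everything except the new errors, its integrated variance is $\sigma^2\operatorname{tr}(\Phi^T\Phi)^{-1}$.

Let $Z$ be the range of the first $m-M+2$ visit times, of which there are two or three. Replacing the corresponding rows of $\Phi$ by the first row leaves at most $M-1$ distinct rows. So the least singular value of $\Phi$ is at most $CZ$, where $C<\infty$ depends only on the training data. Finally, $\Pr(Z\le z)\ge z^2$ on $[0,1]$, so $EZ^{-2}=\infty$. ∎

*Proof of Corollary 1.* Training data with fewer visits can be simulated from data with $m$ visits by deletion. The new subject has $m$ visits with a fixed positive probability. Hence the lower bounds carry over.

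For the upper bounds, select $\hat P$ using the subjects with $m$ visits. Their number is at least $cn$ except with exponentially small probability, so again $Eh^2(P,\hat P)\lesssim1/n$. For a new subject with fewer visits, use the conditional mean under $\hat P$.

The functions $\bar w,\bar\Delta,\bar\Xi$ for this subject are the integrals of $w,\Delta,\Xi$ over the missing visits. By (7), (10), the Cauchy–Schwarz inequality and the Gaussian tail bound,
$$|\bar\Delta|+\|\bar\Xi\|\lesssim\delta\sqrt{\bar\omega}+n^{-2}$$
on the corresponding box. Here $\bar\omega=\bar w$ if $M\le m$, and $\bar\omega=\Lambda\bar w+\tau$ otherwise. Step 6 of S3 applies, with an extra term $\min(n^{-4}/\bar w,\bar w)\le n^{-2}$. The rest of S4 is unchanged. ∎
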